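# On the Morse theory of cone complementarity sets: rigidity of circular cones among smooth cones of dimension at least four

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The lower level sets of a generic program with ordinary complementarity constraints change by one cell at a time. We determine the smooth cones of dimension at least four for which this remains true of cone complementarity constraints, with cells counted by homology modulo 2. Let $K\subset\mathbb R^n$, $n\ge4$, be a proper cone whose boundary is of class $C^{2,1}$ away from the origin. We prove that $K$ has this one-cell property if and only if it is a linear image of a circular cone. For every other cone in this class there is a $C^1$-open set of programs, each having a feasible point where the constraint Jacobian is surjective and at least two cells are needed at once. The characterization fails for $n=3$, and it fails for boundaries of class $C^{1,1}$. For the $p$-order cone with $n\ge4$, $1<p<\infty$ and $p\ne2$, at least $\binom{n-2}{\lfloor (n-2)/2\rfloor}$ cells are needed at one point for an open set of data. The main step is a theorem on the sublevel sets of cubic forms on spheres.

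**Key words:** circular cone, complementarity set, critical point theory, cubic form, $p$-order cone

## INTRODUCTION

Given a proper cone $K\subset\mathbb R^n$ with dual cone $K^*$, we consider the program

$$\min f(q)\quad\text{subject to}\quad K\ni G(q)\perp H(q)\in K^*. \tag{P}$$

Its first-order theory rests on formulas for normal cones to the complementarity set. These were found by Ding, Sun and Ye [1] for the semidefinite cone and by Ye and Zhou [2,3] for the second-order cone. Thinh [4] treated circular cones, which are in general not self-dual for the given inner product; see also [5]. Circular cones are often studied as the first of a list of nonsymmetric cones that continues with the $p$-order, power and exponential cones [6]. This raises the question of how far along the list the theory of complementarity constraints extends.

For the orthant, that theory goes well beyond local minimizers. Jongen, Rückmann and Shikhman [7] proved that, for generic data, compact lower level sets change only at C-stationary points, and that exactly one cell is attached at each of them. The dimension of the cell is the C-index. It is used to study stability [8] and to match the stationary points of a program with those of its regularizations [9]. For general stratified sets, the theory of Goresky and MacPherson [10] localizes the change in topology, but it does not say that a single cell suffices. We know of no earlier result that identifies the smooth cones for which one does.

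We show that, among cones of dimension at least four with $C^{2,1}$ boundary, **one cell generically suffices in homology modulo 2 exactly for the linear images of circular cones** (Theorems 3.1 and 4.3). For all other cones in this class the failure persists under $C^1$ perturbations of the data. Hence no generic nondegeneracy condition can restore a local cell-attachment theorem with one index per point. The positive half of this statement is the easy one, and our contribution is the converse. The obstruction is local on the boundary of the cone, so it also applies to many cones that are not smooth everywhere. For $p$-order cones with $1<p<\infty$, $p\neq2$, and for geometric mean and log-sum-exp cones, the number of cells can be exponential in $n$ (Example 4.5).

The proof compares a small hyperplane section of the cone with a nearby shadow boundary. Their difference is measured by the cubic form of affine differential geometry, whose vanishing characterizes quadrics [11,12]. The closest geometric results known to us characterize ellipsoids by flat shadow boundaries, from Blaschke [13] to Zawalski [14]. Here only a bound on homology is assumed, and the main work is to show that this bound forces the cubic form to vanish (Theorem 3.2). The use of half-space sections and of cycles through critical points is borrowed from the theory of tight and taut immersions [15,16]. Normalizing a cubic form at an extremal frame is in the spirit of Ejiri [17].

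Section 2 fixes the definitions. Section 3 proves the characterization and gives the counterexamples for $n=3$ and for $C^{1,1}$ boundaries. Section 4 applies it to (P).

## PRELIMINARIES

A cone is *proper* if it is closed, convex and pointed and has interior points. Throughout, $K\subset\mathbb R^n$ is proper, $e\in\operatorname{int}K$ and $e^*\in\operatorname{int}K^*$ are fixed, and

$$\Gamma:=\{(x,y)\in K\times K^*\mid\langle x,y\rangle=0\}$$

is the *complementarity set*. The *circular cone* of angle $\theta\in(0,\pi/2)$ is

$$\mathcal K_\theta:=\{(x_0,x')\in\mathbb R\times\mathbb R^{n-1}\mid x_0\tan\theta\ge\|x'\|\}.$$

An image of $\mathcal K_\theta$ under an invertible linear map is called *ellipsoidal*. The map $(x,y)\mapsto(Ax,A^{-\top}y)$ carries $\Gamma$ to the complementarity set of $AK$, so we may change linear coordinates freely. A $C^2$ piece of $\operatorname{bd}K\setminus\{0\}$ is *positively curved* if its second fundamental form has the largest possible rank $n-2$.

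Homology is singular homology with coefficients in $\mathbb Z_2$. Reduced homology is that of the augmented complex, and "cycle" means reduced cycle. We put

$$\beta(X):=\sum_{j\ge-1}\dim\widetilde H_j(X).$$

Thus $\beta=0$ for contractible spaces, and $\beta=1$ for spheres and for the empty set. The *rank* of a map of spaces, or of pairs, is the rank of the induced map on total reduced, or relative, homology.

For $(u,v)\in\mathbb R^n\times\mathbb R^n$ and $\eta\ge0$, let

$$L_{u,v}(x,y):=\langle u,x\rangle+\langle v,y\rangle,\qquad \Gamma_\eta(u,v):=\{w\in\Gamma\mid L_{u,v}(w)<\eta\|w\|\},$$

and write $\beta(u,v):=\beta(\Gamma_0(u,v))$. For $\varepsilon>0$, the set $\Gamma\cap\{L_{u,v}\le\varepsilon\}$ is star-shaped, and $\Gamma\cap\{L_{u,v}\le-\varepsilon\}$ is a deformation retract of $\Gamma_0(u,v)$. Therefore

$$\beta(u,v)=\dim H_*\big(\Gamma\cap\{L_{u,v}\le\varepsilon\},\ \Gamma\cap\{L_{u,v}\le-\varepsilon\}\big).$$

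At least this many cells are needed to pass the level of the origin. The set $\Gamma_0(u,v)$ is empty exactly when $-(u,v)$ is a Fréchet normal to $\Gamma$ at the origin.

**Definition 2.1** The cone $K$ has the *one-cell property* if $\beta(u,v)\le1$ for a dense set of pairs $(u,v)$. For $N\ge2$, a pair $(u,v)$ is *$N$-fold* if there are a nonempty compact set $Z\subset\Gamma_0(u,v)$ and a number $\eta>0$ such that the inclusion $Z\to\Gamma_\eta(u,v)$ has rank at least $N$.

**Lemma 2.2**

(a) If $K$ has the one-cell property, then $\beta(u,v)\le1$ for all $(u,v)$.

(b) The $N$-fold pairs form an open set on which $\beta\ge N$.

(c) For an $N$-fold pair, with $Z$ and $\eta$ as above, and for every $t>0$, the inclusion

$$([0,t]Z,\ tZ)\longrightarrow(\Gamma,\ \Gamma_\eta(u,v))\tag{2.1}$$

has rank at least $N$.

*Proof.* (a) Choose $(u_j,v_j)$ in the dense set, sufficiently close to $(u,v)+2^{-j}(e^*,e)$. The relatively open sets $\Gamma_0(u_j,v_j)$ then increase to $\Gamma_0(u,v)$. Homology commutes with this union, and a direct limit of spaces of dimension at most one has dimension at most one.

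(b) For $(u',v')$ near $(u,v)$ we have $Z\subset\Gamma_0(u',v')\subset\Gamma_{\eta/2}(u',v')\subset\Gamma_\eta(u,v)$.

(c) Both $[0,t]Z$ and $\Gamma$ are contractible, so the claim follows from the exact sequences of the two pairs. □

Next, let $\Lambda:=\{(x,y)\in\Gamma\mid\|x\|=\|y\|=1\}$ and

$$W(u,v):=\{(x,y)\in\Lambda\mid\langle u,x\rangle<0,\ \langle v,y\rangle<0\}.$$

**Lemma 2.3** If $u\in K^*$ or $v\in K$, then $\beta(u,v)\le1$. Otherwise

$$\widetilde H_j(\Gamma_0(u,v))\cong\widetilde H_{j-1}(W(u,v)).$$

These isomorphisms commute with the inclusions obtained on replacing $(u,v)$ by $(u-\tau e^*,v-\tau e)$, $\tau>0$.

*Proof.* Cover $\Gamma_0(u,v)$ by its open subsets $A=\{\langle u,x\rangle<0\}$ and $B=\{\langle v,y\rangle<0\}$. The homotopy $(x,ty)$ retracts $A$ onto the convex set $\{x\in K\mid\langle u,x\rangle<0\}\times\{0\}$. Hence $A$ is empty if $u\in K^*$ and contractible otherwise. The same holds for $B$ and $v$, which proves the first assertion. Since $A\cap B\cong W(u,v)\times(0,\infty)^2$, the rest is the Mayer–Vietoris sequence. □

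We shall also use the classical theorem of Maschke, Pick and Berwald, in the following form.

**Lemma 2.4** ([11,12]) Let $\phi$ be a $C^\infty$ function on a connected open subset of $\mathbb R^r$, $r\ge2$, with $D^2\phi$ positive definite. If at every point the cubic form $D^3\phi(a,a,a)$ is divisible by the quadratic form $D^2\phi(a,a)$, then the graph of $\phi$ lies in a quadric.

## RIGIDITY OF THE CIRCULAR CONE

This section is devoted to the following result.

**Theorem 3.1** Let $K\subset\mathbb R^n$ be a proper cone with $n\ge4$.

(i) If $K$ has no 2-fold pair, then every connected, relatively open, positively curved $C^{2,1}$ piece of $\operatorname{bd}K\setminus\{0\}$ lies in the boundary of an ellipsoidal cone.

(ii) If $\operatorname{bd}K\setminus\{0\}$ is of class $C^{2,1}$, the following are equivalent:

- (a) $K$ is ellipsoidal;
- (b) $K$ has the one-cell property;
- (c) $K$ has no 2-fold pair.

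Part (ii) assumes neither strict convexity nor positive curvature. We begin with the statement on cubic forms on which the proof depends. Let $S$ be the unit sphere of $\mathbb R^r$, of dimension $k=r-1\ge1$.

**Theorem 3.2** If a cubic form $c$ on $\mathbb R^r$ is not divisible by $\|\xi\|^2$, then there is an affine function $\ell$ with

$$\beta(\{\xi\in S\mid c(\xi)+\ell(\xi)<0\})\ge2.$$

Let $\mathcal G$ be the family of functions $c+\ell$ on $S$, with $\ell$ affine. We argue by contradiction and assume that

$$\beta(\{g<0\})\le1\quad\text{for all }g\in\mathcal G.\tag{3.1}$$

Since $c$ is odd, $\mathcal G$ is invariant under $g\mapsto-g(-\,\cdot)$. Thus every consequence of (3.1) for sublevel sets also holds for superlevel sets.

A *critical zero* of $g$ is a critical point with value $0$. A *descending disc* at a nondegenerate critical zero $p$ is a smoothly embedded closed disc centered at $p$, tangent to a maximal negative subspace of the Hessian, on which $g<0$ except at $p$. Ascending discs are defined likewise. For $p\in S$ we put

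$$\delta_p(\xi):=1-\langle p,\xi\rangle=\tfrac12\|\xi-p\|^2\qquad(\xi\in S).$$

**Lemma 3.3** Assume (3.1), and let $q$ be a critical zero of $g\in\mathcal G$.

(a) Every cycle in $\{g<0\}$ bounds in $\{g<0\}\cup\{q\}$.

(b) If $p\ne q$ is a nondegenerate critical zero of $g$, then the boundary of a descending disc at $p$ does not bound in $\{g<0\}$.

(c) If in (b) the point $q$ is nondegenerate too, then $p$ and $q$ have the same index.

*Proof.* (a) Let $h=g+\tau\delta_q\in\mathcal G$, with $\tau>0$ so small that $h<0$ on the given cycle. For all but finitely many $\tau$, the point $q$ is a nondegenerate critical zero of $h$. By Sard's theorem we may also take $-\tau$ to be a regular value of $g/\delta_q$ on $S\setminus\{q\}$. Then $q$ is the only critical zero of $h$.

By Morse theory [18, §3], for small $\sigma>0$ the set $\{h\le0\}$ is homotopy equivalent to $\{h<\sigma\}$, and up to homotopy it arises from $\{h<0\}$ by attaching one cell. So the Euler characteristics of $\{h<0\}$ and $\{h\le0\}$ differ by one. Both sets have $\beta\le1$ by (3.1), hence one of them has $\beta=0$. In either case the cycle bounds in $\{h\le0\}$, which is contained in $\{g<0\}\cup\{q\}$.

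(b) Let $D^-$ be the descending disc and $D^+$ an ascending disc at $p$. By (a) for superlevel sets, $\partial D^+$ bounds a chain in $\{g>0\}\cup\{q\}$. Adding this chain to $D^+$ gives a cycle $Z^+$. If $\partial D^-$ bounded a chain in $\{g<0\}$, adding it to $D^-$ would give a cycle $Z^-$.

These cycles have complementary dimensions and meet only at $p$, where they are transversal. Their intersection number is thus $1$. But one of them has dimension less than $k$ and so bounds in $S$, a contradiction.

(c) Let $i$ be the index of $p$. By (a) and (b), the class of $\partial D^-$ is a nonzero element of the kernel of
$$\widetilde H_{i-1}(\{g<0\})\to\widetilde H_{i-1}(\{g<0\}\cup\{q\}).$$
Hence $H_i(\{g<0\}\cup\{q\},\{g<0\})\ne0$. By excision and the Morse lemma, $i$ is the index of $q$. □

*Proof of Theorem 3.2.* We also write $c(\cdot,\cdot,\cdot)$ for the symmetric trilinear form of $c$.

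**Step 1: a normal form.** For orthonormal $a,b$, put

$$\kappa(a,b):=c(a,a,a)-3c(a,b,b).$$

If $\kappa\equiv0$, summing over an orthonormal basis of $a^\perp$ gives $(r+2)c(a)=3\operatorname{tr}c(a,\cdot,\cdot)$. Then $c$ is linear on $S$, hence divisible by $\|\xi\|^2$, which is excluded. Since $\kappa$ is odd in $a$, its maximum is therefore positive. Scale $c$ so that the maximum is $1$, and fix the first vector $a$ of a maximizing pair.

Adding to $c$ the product of $\|\xi\|^2$ and a linear form changes neither $\kappa$ nor $\mathcal G$. We use this freedom to arrange

$$c(a,a,\cdot)=\langle a,\cdot\rangle.$$

Now $\kappa(a,b)=1-3c(a,b,b)$. So the form $c(a,\cdot,\cdot)$ is positive semidefinite on $a^\perp$, with a kernel $E\ne\{0\}$. Let $R$ be the orthogonal complement of $\mathbb Ra\oplus E$.

For each unit vector $b\in E$, the pair $(a,b)$ maximizes $\kappa$. Rotating $a$ toward a unit vector $w\perp a,b$ gives $c(b,b,w)=c(a,a,w)=0$. Rotating $a$ and $b$ in their own plane gives $c(b,b,b)=3c(a,a,b)=0$. Also $c(b,b,a)=0$. By polarization and the definition of $E$,

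$$c(b,b',\cdot)=0,\qquad c(a,b,\cdot)=0\qquad(b,b'\in E).$$

Consequently, for $t\in\mathbb R$, $b\in E$ and $\zeta\in R$,

$$c(ta+b+\zeta)=t^3+3tM(\zeta)+3A_b(\zeta)+c(\zeta).\tag{3.2}$$

Here $M=c(a,\cdot,\cdot)$ and $A_b=c(b,\cdot,\cdot)$ are quadratic forms on $R$, and $M$ is positive definite. Put $d:=\dim E-1$, and let $\nu(b)$ be the number of negative eigenvalues of $A_b$.

**Step 2: $\nu$ is constant on the unit sphere of $E$.** For $0<\alpha<1$ let $\alpha'=\sqrt{1-\alpha^2}$, and define

$$g_0(\xi):=c(\xi)-3\alpha^2\langle a,\xi\rangle+2\alpha^3,\qquad \Sigma:=\{\alpha a+\alpha'b\mid b\in E,\ \|b\|=1\}.$$

By (3.2), $g_0$ and its gradient in $\mathbb R^r$ vanish on $\Sigma$. At $p=\alpha a+\alpha'b$, use the splitting
$$T_pS=\mathbb R(\alpha'a-\alpha b)\oplus(E\cap b^\perp)\oplus R.$$
In it the Hessian of $g_0$ is

$$6\operatorname{diag}\big(\alpha\alpha'^2,\ 0,\ \alpha M+\alpha'A_b\big).\tag{3.3}$$

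Consider

$$g:=g_0-2\alpha^3\delta_p=c-3\alpha^2\langle a,\cdot\rangle+2\alpha^3\langle p,\cdot\rangle.\tag{3.4}$$

It has a critical zero at $p$, with Hessian equal to (3.3) minus $2\alpha^3I$. Fix $b$ and take $\alpha$ small. The first block is then positive and the second is negative definite. The third is $6\alpha'A_b$ plus the small positive definite form $\alpha(6M-2\alpha^2I)$. Thus $p$ is nondegenerate of index $d+\nu(b)$.

The function $g$ is odd, so $-p$ is a nondegenerate critical zero of index $k-d-\nu(b)$. Lemma 3.3(c) yields

$$d+\nu(b)=k/2\quad\text{for every unit vector }b\in E.\tag{3.5}$$

For odd $k$ this is already a contradiction.

**Step 3: the case of even $k$.** By (3.5) and compactness, the negative eigenvalues of $A_b$ stay away from zero on the unit sphere of $E$. The sums $R_b^-$ of the negative eigenspaces therefore form a smooth vector bundle over that sphere. Take $\alpha$ so small that $\alpha M+\alpha'A_b$ is negative definite on $R_b^-$ for all unit $b\in E$, and that Step 2 applies at one chosen point $p\in\Sigma$. Let $g$ be given by (3.4) for this point.

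For small $\rho>0$, the set

$$D:=\Big\{\frac{\alpha a+\alpha'b+\zeta}{\sqrt{1+\|\zeta\|^2}}\ \Big|\ b\in E,\ \|b\|=1,\ \zeta\in R_b^-,\ \|\zeta\|\le\rho\Big\}$$

is a compact manifold of dimension $k/2$, with possibly empty boundary. By (3.3), $g_0<0$ on $D\setminus\Sigma$. Hence $g<0$ on $D\setminus\{p\}$, and a small disc $D^-\subset D$ around $p$ is a descending disc of $g$.

Choose $p'\in\Sigma\setminus\{p\}$; such a point exists even when $d=0$. It is a critical zero of $g_0$. By Lemma 3.3(a), the cycle $\partial D$ bounds in $\{g_0<0\}\cup\{p'\}$, which is contained in $\{g<0\}$. Moreover, $\partial D^-$ is homologous to $\partial D$ in $D\setminus\{p\}$. So $\partial D^-$ bounds in $\{g<0\}$. Since $-p$ is a second critical zero of $g$, this contradicts Lemma 3.3(b). □

We now pass from cubic forms to cones. Write $\mathbb R^n=\mathbb R\times\mathbb R^r\times\mathbb R$ with $r=n-2\ge2$.

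**Proposition 3.4** Suppose that near $(1,0,0)$ the section $K\cap\{x_0=1\}$ equals $\{(1,\xi,z)\mid z\ge\phi(\xi)\}$, where $\phi$ is $C^1$, $\phi(0)=0$, and

$$\nabla\phi(\xi)=\xi+\nabla c(\xi)+o(\|\xi\|^2)\tag{3.6}$$

for a cubic form $c$. If $\beta(S\cap\{c+\ell<0\})=N\ge2$ for some affine $\ell$, then $K$ has an $N$-fold pair.

*Proof.* Applying the antipodal map and renaming $\ell$, we may assume $\beta(\{\ell-c<0\})=N$. A polynomial has finitely many critical values on $S$. So after adding a small positive constant to $\ell$, we may also assume that $\ell-c$ has no critical value in some interval $[-2\delta,2\delta]$, $\delta>0$. Define the compact sets

$$P_\pm:=\{(s,\omega)\in\mathbb R\times S\mid s+c(\omega)+\ell(\omega)\le\pm\delta,\ \ -s-2c(\omega)\le\pm\delta\}.$$

They project onto $\{\ell-c\le\pm2\delta\}$ with intervals as fibers, and they retract onto the midpoints of these intervals. Hence $P_-\to P_+$ is a homotopy equivalence, and its rank is $N$.

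For small $\xi$ put

$$X(\xi):=(1,\xi,\phi(\xi)),\qquad Y(\xi):=\big(\langle\xi,\nabla\phi(\xi)\rangle-\phi(\xi),\ -\nabla\phi(\xi),\ 1\big).$$

Then $K^*\cap X(\xi)^\perp=\mathbb R_+Y(\xi)$. After normalization, $(X,Y)$ parametrizes the open part of $\Lambda$ in which $x$ is near $X(0)$. Write $\ell(\omega)=\ell_0+\langle\ell_1,\omega\rangle$, and for $\varepsilon>0$ set

$$u:=(-\tfrac12\varepsilon^2+\varepsilon^3\ell_0,\ \varepsilon^2\ell_1,\ 1),\qquad v:=(-1,\ 0,\ \tfrac12\varepsilon^2).$$

By (3.6),

$$\begin{aligned}
\langle u,X(\xi)\rangle&=\tfrac12(\|\xi\|^2-\varepsilon^2)+c(\xi)+\varepsilon^3\ell(\xi/\varepsilon)+o(\|\xi\|^3),\\
\langle v,Y(\xi)\rangle&=-\tfrac12(\|\xi\|^2-\varepsilon^2)-2c(\xi)+o(\|\xi\|^3).
\end{aligned}\tag{3.7}$$

Taking $\xi=0$ and $\|\xi\|=2\varepsilon$ shows that $u\notin K^*$ and $v\notin K$ for small $\varepsilon$.

Let $W'$ be the compact set of $(x,y)\in\Lambda$ with $\langle u,x\rangle\le0$ and $\langle v,y\rangle\le0$. As $\varepsilon\to0$ we have $u\to Y(0)$, and $K\cap Y(0)^\perp=\mathbb R_+X(0)$. So $W'$ lies in the parametrized part of $\Lambda$, with $\xi\to0$ uniformly. On $W'$ the first line of (3.7) gives $\|\xi\|=O(\varepsilon)$, and then both lines give $\|\xi\|=\varepsilon+O(\varepsilon^2)$.

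We may thus use the coordinates $\xi=\varepsilon(1+\varepsilon s)\omega$, with $s$ in a fixed bounded interval. Uniformly on such an interval,

$$\varepsilon^{-3}\langle u,X\rangle\to s+c(\omega)+\ell(\omega),\qquad \varepsilon^{-3}\langle v,Y\rangle\to-s-2c(\omega).$$

Fix a small $\varepsilon$ and regard $P_\pm$ as subsets of $\Lambda$ through these coordinates. Then $P_-\subset W(u,v)$, and $W'$ lies in the interior of $P_+$. Put $(u',v')=(u-\tau e^*,v-\tau e)$. By compactness of $\Lambda$, for small $\tau>0$,

$$P_-\subset W(u,v)\subset W(u',v')\subset P_+.$$

The middle inclusion therefore has rank at least $N$. By Lemma 2.3, so does $\Gamma_0(u,v)\to\Gamma_0(u',v')$. Let $Z$ be the union of the supports of $N$ cycles with independent images. Since $\Gamma_\eta(u,v)\subset\Gamma_0(u',v')$ for small $\eta$, the pair $(u,v)$ is $N$-fold. □

**Lemma 3.5** Lemma 2.4 remains true if $\phi$ is only of class $C^{2,1}$ and divisibility holds almost everywhere.

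*Proof.* Write $D^3\phi(a,a,a)=3\lambda(a)D^2\phi(a,a)$ with a linear form $\lambda$ depending on the point. Polarizing and taking the trace with respect to $D^2\phi$ gives $(r+2)\lambda=d\log\det D^2\phi$. Put

$$\rho:=(\det D^2\phi)^{-1/(r+2)},\qquad T:=\rho^3D^2\phi.$$

Then $T$ is locally Lipschitz and $\partial_aT(a,a)=0$ for every constant vector $a$. Polarization gives $\partial_aT(b,b)=-2\partial_bT(a,b)$. In the sense of distributions it follows that

$$\partial_a^2T(b,b)=\partial_b^2T(a,a),\qquad\text{hence}\qquad\partial_a^3T(b,b)=0.$$

So the entries of $T$ are polynomials. Since $\det T=\rho^{2r-2}$ and $r\ge2$, the function $\rho$ is analytic. Thus $\phi$ is analytic and Lemma 2.4 applies. □

The next result gives the easy direction of Theorem 3.1 when $\gamma=1$. For $\gamma<1$ it gives a cone with $C^{1,1}$ boundary that is not ellipsoidal.

**Proposition 3.6** Let $n\ge4$ and $0<\gamma\le1$. The cone

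$$K^\gamma:=\Big\{(x_0,\xi,z)\ \Big|\ x_0\ge\sqrt{\|\xi\|^2+\max(z,0)^2+\gamma\min(z,0)^2}\Big\}$$

has the one-cell property.

*Proof.* We first make an observation. Let $C$ be a convex body of dimension at least two, and take two open half-spaces. Assume that each of the two bounding hyperplanes, and also their intersection, either misses $C$ or meets its interior. Then the union and the intersection of the half-spaces both cut out of $\operatorname{bd}C$ a set with $\beta\le1$.

Indeed, suppose that the hyperplanes share an interior point of $C$. Radial projection from that point gives a union or an intersection of two open hemispheres, for which the claim is clear. Otherwise the hyperplanes do not meet in $C$. The set is then empty, a cap, two disjoint caps, the band between two disjoint caps, or all of $\operatorname{bd}C$.

Now let $C=K^\gamma\cap\{x_0=1\}$ and identify $\Lambda$ with $\operatorname{bd}C$. Then $W(u,v)=\{U<0,\ V<0\}$, where

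$$U=u_0+\langle u_1,\xi\rangle+u_2z,\qquad V=v_0-\langle v_1,\xi\rangle-v_2\max(z,\gamma z).$$

By Lemma 2.3 it suffices to show $\beta(W(u,v))\le1$ for generic constant terms $u_0,v_0$. Since $C$ is strictly convex, such a choice ensures the general position required above. For $\gamma=1$ the observation applies at once.

For $\gamma<1$, let $\Omega=\operatorname{bd}C\cap\{V<0\}$. The Gauss map identifies $\Omega$ with the part of the boundary of a base of $(K^\gamma)^*$ that lies in an open half-space. So $\Omega$ is empty, all of $\operatorname{bd}C$, or contractible. In the first two cases the claim is clear.

In the last case, semialgebraic triviality [19, Theorem 9.3.2] shows that $W(u,v)$ is homotopy equivalent to $\Omega\cap\{U\le0\}$ for generic $u_0$. The Mayer–Vietoris sequence gives

$$\beta(\Omega\cap\{U\le0\})+\beta(\Omega\cap\{U\ge0\})=\beta(\Omega\cap\{U=0\}).$$

The function $V$ is the maximum or the minimum of two affine functions. By the observation, applied to the section $C\cap\{U=0\}$, the right side is at most $1$. □

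*Proof of Theorem 3.1.* (i) Locally, an affine section of the given piece is the graph of a $C^{2,1}$ function $\phi$ with $D^2\phi$ positive definite. By Rademacher's theorem, $D^2\phi$ is differentiable almost everywhere. At each such point, a linear change of coordinates in $\mathbb R^n$ produces (3.6).

Since there is no 2-fold pair, Theorem 3.2 and Proposition 3.4 show that $D^3\phi$ is divisible by $D^2\phi$ at that point. By Lemma 3.5 the piece lies locally in a quadratic cone. Its second fundamental form is semidefinite of rank $n-2$, so the defining quadratic form is nondegenerate and Lorentzian. Such a quadric is determined by any open subset, and (i) follows by connectedness.

(ii) Proposition 3.6 gives (a)⇒(b), and Lemma 2.2(b) gives (b)⇒(c).

Assume (c). The positively curved part of $\operatorname{bd}K\setminus\{0\}$ is open. It is nonempty, since it contains the points of a compact base that are farthest from a given interior point of that base. Let $O$ be one of its components. By (i), $O\subset\operatorname{bd}K'$ for an ellipsoidal cone $K'$.

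At a nonzero point of the closure of $O$, the second fundamental forms of $\operatorname{bd}K$ and $\operatorname{bd}K'$ agree by continuity. That point is therefore positively curved and belongs to $O$. By connectedness, $O=\operatorname{bd}K\setminus\{0\}$. This set is open and closed in $\operatorname{bd}K'\setminus\{0\}$, so $K=K'$. □

**Remark 3.7** By Proposition 3.6, $C^{2,1}$ cannot be replaced by $C^{1,1}$ in Theorem 3.1(ii). The assumption $n\ge4$ is also needed. If $n=3$ and $K$ has a strictly convex base with $C^1$ boundary, then $\Lambda$ is a circle and $W(u,v)$ is the intersection of two connected open subsets of it. Every such cone has the one-cell property.

## APPLICATION

We return to (P), with $f:\mathbb R^l\to\mathbb R$, $F=(G,H):\mathbb R^l\to\mathbb R^{2n}$ and feasible set $\Xi=F^{-1}(\Gamma)$. As in [4], the constraint qualification is surjectivity of $\nabla F$.

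**Definition 4.1** For $\bar q\in\Xi$, let
$$\Xi_\rho^\varepsilon:=\{q\in\Xi\mid\|q-\bar q\|\le\rho,\ f(q)\le f(\bar q)+\varepsilon\}.$$
The *multiplicity* of $f$ at $\bar q$ is

$$\liminf_{\rho\downarrow0}\ \liminf_{\varepsilon\downarrow0}\ \dim H_*(\Xi_\rho^{\varepsilon},\Xi_\rho^{-\varepsilon}).$$

The multiplicity is $0$ if the local level sets do not change at $\bar q$, and $1$ if a single cell is attached.

**Theorem 4.2** Let $K$ be a proper cone with an $N$-fold pair $(u,v)$.

(a) Let $f$ and $F$ be $C^1$. Suppose that $\bar q$ is a local minimizer of $f$ on $F^{-1}(0)$, that $\nabla F(\bar q)$ is surjective, and that $\nabla f(\bar q)=\nabla F(\bar q)^\top(u,v)$. Then $f$ has multiplicity at least $N$ at $\bar q$.

(b) For every $l\ge2n$ there is a nonempty set of data $(f,F)$, open for the $C^1$ norm on the closed unit ball, such that each of these programs has a feasible point with surjective $\nabla F$ and multiplicity at least $N$.

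*Proof.* (a) Assume $f(\bar q)=0$. Choose local $C^1$ coordinates $(s,w)$ centered at $\bar q$ in which $F(s,w)=w$. As $(s,w)\to0$,

$$f(s,w)=f(s,0)+L_{u,v}(w)+o(\|w\|),\qquad f(s,0)\ge0.$$

Take $Z$ and $\eta$ from Definition 2.1. For small $\rho$ and every $\varepsilon>0$, the map $F$ sends the pair $(\Xi_\rho^\varepsilon,\Xi_\rho^{-\varepsilon})$ into $(\Gamma,\Gamma_\eta(u,v))$.

Given $\rho$, choose $t>0$ so small that $\{0\}\times[0,t]Z$ lies in the ball of radius $\rho$ and $f(0,\cdot)<0$ on $(0,t]Z$. For all small $\varepsilon$, the map $w\mapsto(0,w)$ sends $([0,t]Z,tZ)$ into $(\Xi_\rho^\varepsilon,\Xi_\rho^{-\varepsilon})$. Thus (2.1) factors through this pair, and Lemma 2.2(c) gives the claim.

(b) On $\mathbb R^{l-2n}\times\mathbb R^{2n}$, let $(f,F)$ be within $C^1$ distance $\delta$ of $(\|s\|^2+L_{u,v}(w),\,w)$ on the unit ball. For small $\delta$, the Jacobian $\nabla F$ is surjective there, and $F(0,\cdot)$ has a zero by the contraction principle.

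On the zero set of $F$ in the ball we have $\|w\|\le\delta$ and $f=\|s\|^2+O(\delta)$. So $f$ attains its minimum over this set in the interior of the ball. The Lagrange multiplier at the minimizer is $(u,v)+O(\delta)$, which is $N$-fold by Lemma 2.2(b). Now apply (a). □

**Theorem 4.3** Let $K\subset\mathbb R^n$, $n\ge4$, be a proper cone with $\operatorname{bd}K\setminus\{0\}$ of class $C^{2,1}$.

(a) Suppose that $K$ is ellipsoidal, $f$ and $F$ are $C^\infty$, and $\nabla F$ is surjective on $\Xi$. Then for almost every $a\in\mathbb R^l$, the function $f+\langle a,\cdot\rangle$ has multiplicity at most one at every feasible point.

(b) If $K$ is not ellipsoidal, the conclusion of Theorem 4.2(b) holds with $N=2$.

*Proof.* Part (b) follows from Theorems 3.1 and 4.2.

For (a), we use the following facts from [10, Part I, Chapters 3 and 7] about a smooth function on a Whitney stratified set. At a point that is not critical on its stratum, the local Morse data have trivial homology. Suppose instead that the point is a nondegenerate critical point on its stratum, and that the differential is a *nondegenerate covector*, meaning that it annihilates no limit of tangent spaces of other strata. Then the homology of the local Morse data is a shift of the reduced homology of the lower halflink in a normal slice. This halflink depends only on the differential. In both cases, by excision, the multiplicity is the dimension of this homology.

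Divide $\Gamma$ into six strata according to whether $x$ and $y$ are zero, nonzero boundary points or interior points. These are the six cases of [4, Theorem 4.1].

**Case 1:** $x\in\operatorname{int}K$, or $y\in\operatorname{int}K^*$, or both $x$ and $y$ are nonzero. Here $\Gamma$ is locally a smooth manifold and the halflink is empty.

**Case 2:** one of $x,y$ is zero and the other is a nonzero boundary point. Say $y=0$, and write $K=\{\psi\ge0\}$ near $x$, with $\nabla\psi\neq0$. Locally,
$$\Gamma=\{(x,\lambda\nabla\psi(x))\mid\psi(x)\ge0,\ \lambda\ge0,\ \lambda\psi(x)=0\}.$$
This is the product of a manifold with two half-lines joined at their ends. The halflink has at most two points.

**Case 3:** $x=y=0$. The normal slice is $\Gamma$. By radial projection and semialgebraic triviality, the halflink of $L_{u,v}$ is homotopy equivalent to $\Gamma_0(u,v)$. It has $\beta\le1$ by Proposition 3.6 and Lemma 2.2(a).

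Thus every halflink has $\beta\le1$. The Whitney conditions hold away from the origin by the local product structure, and at the origin because the strata are cones. The stratification pulls back to $\Xi$ under the submersion $F$.

It remains to check genericity. For each stratum of $\Xi$, consider the map $(q,\nu)\mapsto\nu-\nabla f(q)$ from its $l$-dimensional conormal bundle to $\mathbb R^l$. If $a$ is a regular value, all critical points of $f+\langle a,\cdot\rangle$ on the stratum are nondegenerate. The degenerate covectors of $\Gamma$ lie in the frontiers of semialgebraic conormal bundles, so they form a set of smaller dimension. Their pullbacks under $F$ form a null set, whose image under the above map is null. Sard's theorem completes the proof. □

The obstruction is also visible in global, compact level sets, and smoothing does not remove it. To see this, consider

$$f_0(w):=\|w\|^2+L_{u,v}(w),\qquad w\in\Gamma.$$

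Minimizing $f_0$ is the problem of projecting $-\frac12(u,v)$ onto $\Gamma$. We identify $\mathbb R^n$ with $\Gamma$ through the homeomorphism $z\mapsto(\Pi_K(z),\Pi_K(z)-z)$, where $\Pi_K$ is the projector onto $K$.

**Corollary 4.4** Let $(u,v)$ be $N$-fold. The following hold for all sufficiently small $\delta>0$.

(a) If $f$ is continuous on $\Gamma$ and $|f(w)-f_0(w)|\le\delta\|w\|$, then $\dim H_*(\{f\le\varepsilon\},\{f\le-\varepsilon\})\ge N$ for all small $\varepsilon>0$.

(b) If $f$ is a smooth Morse function on $\mathbb R^n$ with $|f-f_0|\le\delta$, then $f$ has at least $N$ critical points with values in $[-2\delta,2\delta]$.

*Proof.* Choose $t>0$, and then $\delta\le\eta$ so small that $f_0(w)+\delta\|w\|<0$ on $(0,t]Z$ and $f_0\le-3\delta$ on $tZ$. In (a), the inclusion (2.1) factors through the stated pair for small $\varepsilon$.

In (b), take regular values $a_-\in(-2\delta,-\delta)$ and $a_+\in(\delta,2\delta)$. Then (2.1) factors through $(\{f\le a_+\},\{f\le a_-\})$. These sets are compact, so the Morse inequalities apply. □

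We close with three standard cones for which the multiplicity can be exponentially large.

**Example 4.5** Let $m=n-1\ge3$. Let $h(t)$ be one of

- $|t|^p$ with $1<p<\infty$ and $p\ne2$,
- $-\log t$,
- $e^t$.

Define

$$K:=\operatorname{cl}\Big\{x_0(1,x)\ \Big|\ x_0>0,\ x\in(\operatorname{dom}h)^m,\ \sum_{i=1}^mh(x_i)\le mh(1)\Big\}.$$

Up to a linear map, this is the $p$-order cone, the geometric mean cone or the log-sum-exp cone, respectively. We claim that $K$ has an $N$-fold pair with

$$N=\binom{n-2}{\lfloor (n-2)/2\rfloor}.$$

Near $\mathbf 1=(1,\dots,1)$, write $x=\mathbf 1+\xi-\frac{h''(1)}{mh'(1)}z\mathbf 1$ with $\sum_i\xi_i=0$. The constraint becomes $z\ge\phi(\xi)$, where $\phi$ is analytic and

$$\phi(\xi)=\tfrac12\|\xi\|^2+\frac{h'''(1)}{6h''(1)}\sum_i\xi_i^3+O(\|\xi\|^4).$$

Since $h'''(1)\ne0$, Proposition 3.4 reduces the claim to a computation for $\sum_i\xi_i^3$ on the unit sphere $S^{m-2}$ of $\{\sum_i\xi_i=0\}$.

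At a critical point all coordinates solve the same quadratic equation, so they take exactly two values $\xi_-<\xi_+$. Suppose that $j$ of them equal $\xi_-$, where $1\le j\le m-1$. The Hessian of the Lagrangian is diagonal. Its entries are $-3(\xi_+-\xi_-)$ on these coordinates and $3(\xi_+-\xi_-)$ on the others. Tangent vectors have zero sum on each of the two groups, so the point is nondegenerate of index $j-1$. There are $\binom mj$ such points, with common value
$$\frac{2j-m}{\sqrt{mj(m-j)}},$$
and this value increases with $j$.

For $1\le j\le m-2$, a sublevel set between the $j$-th and $(j+1)$-st critical values has the homotopy type of a complex of dimension $j-1$. The sphere is obtained from it by attaching cells of dimension at least $j$. Its reduced homology is therefore concentrated in degree $j-1$, and the Euler characteristic gives

$$\beta=\Big|\sum_{i=0}^j(-1)^i\binom mi\Big|=\binom{m-1}{j}.$$

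Taking $j=\lfloor(m-1)/2\rfloor$ proves the claim.

For instance, let $n=20$. For the second-order cone, generic smooth objectives have multiplicity at most $1$ under the assumptions of Theorem 4.3(a). For the $p$-order cone with any $p\in(1,\infty)\setminus\{2\}$, an open set of programs has a point of multiplicity at least $48620$.

## CONCLUSION

Among proper cones of dimension at least four with $C^{2,1}$ boundary, the linear images of circular cones are the only ones whose complementarity constraints generically change the mod 2 homology of level sets by at most one cell at each point. For the other cones in this class, points of higher multiplicity occur on open sets of data. A critical point theory for them must therefore assign a graded group to a stationary point rather than a single index.

Two questions remain open. We do not know whether Theorem 3.1(ii) holds for boundaries of class $C^2$. Our method also says nothing about cones with no positively curved boundary piece, such as polyhedral cones and semidefinite cones of order at least three.
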